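# **Identification of *DFA*: characteristic sets of optimal order**

Claude

*Autonomous unpublished manuscript*

## **Abstract.**

De la Higuera, Oncina and Vidal proved that state merging, under any polynomial data-independent ordering, identifies deterministic finite automata in polynomial time. For a target with $n$ states over $k\ge 2$ letters, their characteristic sets have $O(kn^2)$ strings and total length $O(kn^3)$. We give a polynomial algorithm which, under any of the same orderings, needs at most $(k-1)n\log_2 n+(k+6)n$ strings, of total length $O(kn^2\log n)$. Both bounds are optimal up to absolute constants among all identification algorithms, whatever their running time. The number of strings is within a factor $2+o(1)$ of the optimum, and within $1+o(1)$ of the optimum for characteristic sets that respect a preference order on languages. We also show that the earlier bounds are tight for the earlier algorithm.

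**Keywords:** *DFA*, grammatical inference, characteristic sets, teaching.

## **Introduction**

A characteristic set measures how much data an inference algorithm needs: once the sample contains it, the answer is correct, whatever other correctly labelled strings are present. Gold [G78] showed that deterministic finite automata (*DFA*) can be identified in polynomial time from characteristic sets of polynomial size. Oncina and García [OG92] obtained the same guarantee for the merging algorithm *RPNI*. De la Higuera, Oncina and Vidal [HOV96] extended it to every polynomial data-independent order of merges. They supply two strings for each merge that must be refused, which gives $O(kn^2)$ strings of length $O(n)$ for $n$ states and $k$ letters.

Later work has widened the scope of such results. Polynomial characteristic sets exist for some data-driven orders, including the Blue-Fringe strategy [GVLR10, GLV12], and for several classes of $\omega$-automata [AF24]. To our knowledge, the quadratic number of strings and the cubic total length have remained the best worst-case bounds for identifying all *DFA* from polynomial time and data.

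Fewer strings suffice if efficiency is given up. The majority vote of Barzdin and Freivalds [BF72] yields characteristic sets whose cardinality is logarithmic in the rank of the target in an enumeration (see also the discussion in [CFOS26]). For automata this logarithm is about $(k-1)n\log_2 n$, a quantity familiar from the prediction of automata [FBP91] and from their Vapnik–Chervonenkis dimension [IT97]. The vote, however, ranges over at least exponentially many automata.

In this paper we reach that cardinality, with the same leading constant, in polynomial time and with strings of length at most $2n-2$. A search tree selects a single candidate for each transition. When the sample does not say which branch to take, the algorithm repeats its last choice at that node, so only the changes of direction have to be taught. We then prove lower bounds of the same order on the number of strings and on their total length.

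Several ingredients are borrowed. The tree is the discrimination tree of Kearns and Vazirani [KV94], kept sorted like a Patricia trie [M68]. Replaying a query algorithm from a sample is due to Goldman and Mathias [GM96]. Paying only for wrong guesses is the principle of [BF72] and of self-directed learning [GS94], and charging the rarer branch recalls Hopcroft's minimization argument [H71]. Our contribution is the resulting algorithm and its analysis, in which the cost of finding a state is recovered from the transitions that leave it.

## 1) Definitions

The alphabet $\Sigma$ is ordered and has $k\ge2$ letters, of which the first two are $a$ and $b$. The empty string is $\lambda$. Logarithms are to base 2.

Strings are ordered by length, then lexicographically, and $e^+$ denotes the successor of $e$. We add an element $\infty$ above all strings, with $x\infty=\infty$ for each letter $x$. For a string $e$ and a letter $x$, let $e/x$ be the least string $f$ such that $xf\ge e$. Since prefixing by $x$ preserves the order,

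$$xf<e\iff f<e/x. \tag{1}$$

For a language $K$, the *label* $K(w)$ is 1 if $w\in K$ and 0 otherwise. The *residuals* of $K$ are the languages $u^{-1}K=\{w: uw\in K\}$. We write $K\equiv_e K'$ when $K$ and $K'$ agree on all strings smaller than $e$. Thus $\equiv_\lambda$ always holds and $\equiv_\infty$ is equality. By (1), for every string $e$,

$$K\equiv_e K'\ \Longrightarrow\ x^{-1}K\equiv_{e/x}x^{-1}K'. \tag{2}$$

A language *has $n$ states* if its minimal complete *DFA* has $n$ states, that is, if it has $n$ residuals. Two distinct residuals of such a language differ on a string of length at most $n-2$ [M56].

A *sample* is a pair $S=\langle S_+,S_-\rangle$ of disjoint finite sets of strings, labelled 1 and 0 respectively. It is a sample *of* $L$ if its labels agree with $L$. Its *cardinality* is its number of strings, and its *size* is their total length.

**Definition 1** (after [G78, H97]) A sample $CS$ of $L$ is *characteristic* for $L$ and an algorithm if the algorithm returns an automaton for $L$ on every sample of $L$ containing $CS$. A *polynomial inference algorithm* runs in polynomial time, always returns an automaton consistent with its input, and has, for each regular language, a characteristic set of size polynomial in the number of states.

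The algorithms below build a partial transition function $\delta$ from an initial state $q_0$. Write a string as $uw$, where $u$ is its longest prefix that can be read from $q_0$. Its *position* is $(\delta(q_0,u),w)$. We call $\delta$ *compatible* with $S$ if no positive string has the same position as a negative one. The polynomial test **Possible**$(q,x,q')$ tells whether $\delta$ is compatible with $S$ after the transition $\delta(q,x)=q'$ is added.

We say that $\delta$ *follows* $L$ if its states can be given languages $K_q$ such that $K_{q_0}=L$ and $K_{\delta(q,x)}=x^{-1}K_q$ for every defined transition. A string at position $(q,w)$ then has label $K_q(w)$. Hence **a function that follows $L$ is compatible with every sample of $L$**.

The algorithm *DFAinfer*$(\phi)$ of [HOV96] starts from one state and runs until every sample string can be read. At each step the function $\phi$ proposes a triple $\langle q,x,q'\rangle$, not yet refused, with $\delta(q,x)$ undefined. The transition is added if **Possible** accepts it. When every existing state has been refused for $(q,x)$, this transition is sent to a new state.

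The function $\phi$ is *data-independent* if it depends only on $\delta$ and on the recorded refusals. The version of *RPNI* in [HOV96] uses $\phi_\alpha$, which proposes the lexicographically least available triple, states being ordered by date of creation.

**Theorem of de la Higuera, Oncina and Vidal (1996)** If $\phi$ is polynomial and data-independent, then *DFAinfer*$(\phi)$ is a polynomial inference algorithm. A language with $n$ states has a characteristic set of $O(kn^2)$ strings, each of length $O(n)$.

## 2) The sifting algorithm.

Each state $q$ has an access string $u_q$, with $\delta(q_0,u_q)=q$. The states are also the leaves of a binary tree. An internal node $v$ has two children, numbered 0 and 1. It stores a string $e_v$ and a bit $d_v$, the direction last taken at $v$. For a leaf we put $e_v=\infty$. The states *below* $v$ are the leaves of the subtree rooted at $v$.

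The function $\phi$ only chooses the next transition to be defined. We call it with no refusal recorded and ignore the third component of its answer.

**Algorithm *DFAsift*$(\phi)$**

```
Input: a sample S
Output: an automaton consistent with S

create q0, with access string λ; the tree is the single leaf q0;
While δ is not total do
    <q, x> ← φ(δ);  r ← u_q x;

    {Choice of the starting node}
    If δ(s, x) is undefined for every state s
    then v ← the root
    else among the states s with δ(s, x) defined, take one whose lowest
             common ancestor z with q is deepest (the oldest if tied);
         v ← the first node on the path from the root to the leaf δ(s, x)
             such that x e_v ≥ e_z;

    {Descent}
    Loop
        p ← the oldest state below v;
        W ← { e < e_v : r e and u_p e are in S with different labels };
        If W ≠ ∅ or v is a leaf then exit the loop;
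        If r e_v is in S then d_v ← the label of r e_v;
        v ← child number d_v of v;
    End-loop;

    {Creation or merge}
    If W ≠ ∅
    then e ← min W;
         create a state q' with access string r;  δ(q, x) ← q';
         put a new node y in the place of v, with e_y ← e and d_y ← 0;
         the child of y numbered by the label of r e is q', the other is v
    else if Possible(q, x, p) then δ(q, x) ← p
    else return the result of DFAinfer(φ) on S;
End-while;
Return δ, the final states being those reached by strings of S+.
```

A *pass* is one iteration of the outer loop. It *crosses* a node when the descent moves from that node to one of its children. A *change* is a crossing of a node $v$ that modifies $d_v$.

### Example 1

Let $L$ consist of the strings over $\{a,b\}$ whose numbers of $a$'s and $b$'s are congruent modulo 3. Take $\phi_\alpha$, $S_+=\{\lambda,ab,ba,aaa\}$ and $S_-=\{a,aa,bb,bba\}$. In this small case every descent starts at the root.

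- $(q_0,a)$: the strings $a$ and $\lambda$ give $\min W=\lambda$. State $q_1$ is created, with a node $y$ such that $e_y=\lambda$.
- $(q_0,b)$: the string $b$ is absent, so $d_y=0$ is followed, to $q_1$. The strings $ba$ and $aa$ give $\min W=a$. State $q_2$ is created, with a node $y'$ such that $e_{y'}=a$.
- $(q_1,a)$: the string $aaa$ changes $d_{y'}$, and $\delta(q_1,a)=q_2$.
- $(q_1,b)$: the string $ab$ changes $d_y$, and $\delta(q_1,b)=q_0$.
- $(q_2,a)$: there is no change, and $\delta(q_2,a)=q_0$.
- $(q_2,b)$: the strings $bb$ and $bba$ change both bits, and $\delta(q_2,b)=q_1$.

The result is the minimal automaton of $L$.

### Theorem 1

Let $\phi$ be any polynomial data-independent function. Then *DFAsift*$(\phi)$ is a polynomial inference algorithm for *DFA*. Every language $L$ with $n$ states has a characteristic set of at most

$$(k-1)\,n\log n+(k+6)\,n$$

strings, each of length at most $2n-2$. This set can be computed in polynomial time from a *DFA* for $L$. On every sample of $L$ containing it, the algorithm returns the minimal automaton of $L$.

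**Proof**

*Step 1: arbitrary samples.* The access strings are distinct, and that of each created state is a non-empty prefix of a sample string. On a sample of size $m$ there are therefore at most $m+1$ states and $k(m+1)$ passes. Each $e_v$ at an internal node is a suffix of a sample string, and $W$ is found by scanning the sample. So each pass takes polynomial time.

Initially $\delta$ is compatible with $S$. A creation replaces each position $(q,xw)$ by $(q',w)$, which preserves compatibility, and a merge is made only after the test **Possible**. Once $\delta$ is total, compatibility means that no state is reached by both a positive and a negative string. The output is then consistent. If *DFAinfer*$(\phi)$ is called, it too returns a consistent automaton in polynomial time.

*Step 2: the reference run.* Fix $L$ with $n$ states. The *reference run* is the run in which $S$ is replaced by the infinite pair $\langle L,\Sigma^*\setminus L\rangle$. Put $K_q=u_q^{-1}L$. We show by induction that the following hold between passes.

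**(A)** $K_{\delta(q,x)}=x^{-1}K_q$ for every defined transition.

**(B)** If $p$ and $p'$ are below $v$, then $K_p\equiv_{e_v}K_{p'}$. If $p$ is below child $i$ of $v$, then $K_p(e_v)=i$.

Both are true initially. By (B), the languages $K_p$ are distinct, and the least string separating two of them is stored at their lowest common ancestor. It also follows that the $e_v$ increase strictly down each branch.

To a pass on $(q,x)$ we attach three objects:

- the residual $R=r^{-1}L=x^{-1}K_q$;
- the string $f$, equal to $\lambda$ if this is the first pass with letter $x$, and to $e_z/x$ otherwise;
- the value $g$, equal to $\min W$ if the pass creates a state, and to $\infty$ otherwise.

Let $v_1,\dots,v_j$ be the nodes it crosses, possibly none. Along with the induction we prove:

**(C)** $f\le g$ and $f\le e_{v_1}<\dots<e_{v_j}<g$. Moreover $R\equiv_{e_{v_i}}K_p$ for every state $p$ below $v_i$.

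Say that $R$ *arrives at* $v$ if, for every proper ancestor $y$ of $v$ and every state $p$ below $v$, the languages $R$ and $K_p$ agree on all strings up to and including $e_y$. By (B), it is enough to check one such $p$.

We first claim that the starting node $v$ satisfies $f\le e_v$, that $R$ arrives at $v$, and that $R\equiv_f K_p$ for all $p$ below $v$. This is trivial in the first pass with letter $x$. In any other pass $K_q\equiv_{e_z}K_s$, so (2) and (A) give $R\equiv_f K_{\delta(s,x)}$. By (1), $v$ is the first node on the path to $\delta(s,x)$ with $e_v\ge f$. Its proper ancestors thus have $e_y<f$, and the claim follows from (B). In particular no set $W$ of this pass contains a string smaller than $f$, so $f\le g$.

Now suppose that $R$ arrives at the current node $v$. There are three cases.

- $W=\emptyset$ and $v$ is internal. Then $R\equiv_{e_v}K_p$. The descent moves to child number $R(e_v)$, and $R$ arrives at that child.
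- $W=\emptyset$ and $v$ is a leaf. Then $R=K_p$. Setting $\delta(q,x)=p$ preserves (A), so the enlarged function follows $L$ and **Possible** accepts it.
- $W\neq\emptyset$. Then $g$ is the least string separating $R$ from $K_p$, and $e_y<g<e_v$ for every proper ancestor $y$ of $v$. The states below $v$ agree with one another on all strings up to and including $g$, so (B) holds at the new node. It continues to hold at the ancestors because $R$ arrives at $v$. The new state has residual $R$, so (A) holds too.

This proves (A), (B) and (C). The reference run never calls *DFAinfer*, and its states have distinct residuals, so it ends with the minimal automaton of $L$. It makes $kn$ passes, of which $n-1$ are creations and $(k-1)n+1$ are merges. The final tree has $n-1$ internal nodes.

*Step 3: the characteristic set.* Let $CS_L$ consist of the following strings from the reference run, labelled according to $L$:

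1. the strings $re$ and $u_pe$ of each creation, where $e=\min W$;
2. the string $re_v$ of each change;
3. the access strings that belong to $L$.

Access strings have length at most $n-1$, so $|r|\le n$. The string of an internal node is the least one separating two residuals, so its length is at most $n-2$. All strings of $CS_L$ therefore have length at most $2n-2$.

To simulate the reference run from a *DFA* for $L$, one needs only labels of strings and least strings separating two states. The latter are found by breadth-first search on pairs of states. Hence $CS_L$ is computable in polynomial time.

Let $S$ be a sample of $L$ containing $CS_L$. We check that the run on $S$ copies the reference run. Suppose they have agreed so far.

- Since $\phi$ is data-independent, they choose the same transition and the same starting node.
- The set $W$ computed from $S$ is included in that of the reference run. If the latter is non-empty, its minimum belongs to the former, by item 1.
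- If the reference run changes $d_v$, so does the run on $S$, by item 2. Otherwise $L(re_v)=d_v$, and the bit is kept whether or not $re_v$ is in $S$.
- **Possible** accepts each merge, because the enlarged function follows $L$.

Finally, by (A) and item 3, the states reached by $S_+$ are exactly those with $\lambda\in K_q$. So the output is the minimal automaton of $L$.

*Step 4: charging the changes.* We use a random language $X$, which appears only in the analysis. Independently for each string $u$, make three independent choices: mark $u$ with probability $1/2$, draw a uniform residual $K^u$ of $L$, and draw a fair bit $\beta_u$. If $w$ has a marked prefix (possibly $\lambda$ or $w$), write $w=uw'$ with $u$ the shortest one, and put $X(w)=K^u(w')$. Otherwise put $X(w)=\beta_w$.

Given that $\lambda$ is marked, $X$ is a uniform residual of $L$. Given that it is not, $X(\lambda)$ is a fair bit, and the $k$ languages $x^{-1}X$ have the original distribution of $X$ and are independent of each other and of that bit.

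For a residual $K$ of $L$ and $e\in\Sigma^*\cup\{\infty\}$, define

$$I(K,e)=-\log\Pr(X\equiv_e K).$$

This is non-decreasing in $e$ and depends only on the class of $K$ for $\equiv_e$. The case where $\lambda$ is marked gives

$$0=I(K,\lambda)\le I(K,e)\le I(K,\infty)\le\log(2n). \tag{3}$$

For a string $e$, the event $X\equiv_e K$ occurs, by (1), whenever $\lambda$ is unmarked, $\beta_\lambda=K(\lambda)$, and $x^{-1}X\equiv_{e/x}x^{-1}K$ for all $x$. Hence

$$I(K,e)\le 2+\sum_{x\in\Sigma}I(x^{-1}K,\;e/x). \tag{4}$$

An insertion in the tree preserves the strings of the existing nodes, their ancestor relation, and the lowest common ancestor of any two existing states. We may therefore work in the final tree. For each internal node $v$, let $H_v$ be the residual of some state below $v$, and put

$$\pi_v(i)=\Pr\big(X(e_v)=i\ \big|\ X\equiv_{e_v}H_v\big),\qquad i\in\{0,1\}.$$

Both numbers are positive, since there are states below both children. We *charge* $-\log\pi_v(i)$ to each crossing of $v$ towards child $i$.

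Suppose $v$ is crossed $N_0$ times towards child 0 and $N_1$ times towards child 1. Apart from a possible change at the first crossing, each change corresponds to two consecutive crossings in opposite directions. Each crossing in the rarer direction belongs to at most two such pairs. Since $\pi_v(0)\pi_v(1)\le1/4$, the number of changes at $v$ is at most

$$1+2\min(N_0,N_1)\ \le\ 1-N_0\log\pi_v(0)-N_1\log\pi_v(1).$$

So the number of changes in the whole run is at most $n-1$ plus the total charge.

By (C), a pass crossing $v$ has $R\equiv_{e_v}H_v$, and it moves to child $R(e_v)$. Its charge there is $I(R,e_v^+)-I(R,e_v)$. By (C) and monotonicity, the charges of one pass add up to at most

$$I(R,g)-I(R,f). \tag{5}$$

*Step 5: summing over the passes.* A merge has $I(R,g)\le\log(2n)$ by (3). The creation that inserts node $v$ has $g=e_v$ and $R\equiv_{e_v}H_v$. Thus, with $v$ ranging over the internal nodes,

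$$\sum_{\text{passes}}I(R,g)\ \le\ \big((k-1)n+1\big)\log(2n)+\sum_v I(H_v,e_v). \tag{6}$$

Now fix a letter $x$. The first pass with this letter has $I(R,f)=0$. Each of the other $n-1$ passes selects an internal node $z$, and we claim that these nodes are distinct. Indeed, after a pass has selected $z$, both subtrees of $z$ contain a state whose $x$-transition is defined, namely $q$ and $s$. Any state below $z$ treated later with letter $x$ shares a subtree with one of them, and so selects a node strictly deeper than $z$.

Each internal node is therefore selected exactly once for each letter. In the pass selecting $z$ we have $K_q\equiv_{e_z}H_z$, so (2) gives $I(R,f)=I(x^{-1}H_z,e_z/x)$. Consequently

$$\sum_{\text{passes}}I(R,f)\ =\ \sum_v\sum_{x\in\Sigma}I(x^{-1}H_v,\;e_v/x). \tag{7}$$

Subtract (7) from (6) and apply (4) at each node. By (5), the total charge is at most $\big((k-1)n+1\big)\log(2n)+2(n-1)$.

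Item 2 of $CS_L$ contains at most $n-1$ strings more than this bound. Items 1 and 3 contain at most $2(n-1)$ and $n$ strings. As $\log(2n)\le n$, the cardinality of $CS_L$ is at most

$$\big((k-1)n+1\big)\log(2n)+6n-5\ \le\ (k-1)\,n\log n+(k+6)\,n. \qquad\bullet$$

## 3) Lower bounds

Many algorithms rank the languages and return the first one consistent with the data. An example is the search for a smallest consistent *DFA*, with ties broken by a fixed order. Their characteristic sets have the following property, which is that of preference-based teaching [GRSZ17].

**Definition 2** A family $(CS_L)$, giving a sample of each regular language $L$, is *ordered* if there is a strict total order $\prec$ on the regular languages such that $L\prec L'$ whenever $L'\ne L$ and $CS_L$ is a sample of $L'$.

### Proposition 1

For each $\phi$, the characteristic sets of Theorem 1 form an ordered family.

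**Proof**

The *record* of $L$ lists, in chronological order, the following answers from its reference run: each value of $\min W$ (taken to be $\infty$ if $W$ is empty), the label of $re$ at each creation, and whether each crossing is a change. It ends with the labels of the access strings, in order of creation.

As long as two records agree, the two runs are in the same configuration and ask the same next question. A whole record determines the language. We can thus order the languages lexicographically by their records. We put larger values of $\min W$ first, "no change" before "change", and label 0 before label 1.

Suppose $CS_L$ is a sample of $L'\neq L$, and consider the first answer on which the records differ.

- If it is a value of $\min W$, then either the value for $L$ is $\infty$, or, by item 1, it belongs to the set $W$ of $L'$. In both cases the value for $L$ is the larger.
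- It cannot be the label of $re$ at a creation, again by item 1.
- If it concerns a crossing, a change for $L$ would be a change for $L'$ by item 2. So the change occurs only for $L'$.
- If it is the label of an access string, label 1 for $L$ would give label 1 for $L'$ by item 3. So the label for $L$ is 0.

In every case $L\prec L'$. •

The next proof uses a shattered set, as in [IT97], and the count of neighbouring concepts used for non-clashing teaching in [KSZ19]. The shattered strings are chosen long, so that the argument also bounds the size.

### Theorem 2

Consider any algorithm, with no limit on its resources, and any choice of a characteristic set $CS_L$ for each regular language $L$. Among the languages with at most $n$ states:

1. some $CS_L$ has at least $(\tfrac12-o(1))(k-1)\,n\log n$ strings;
2. some $CS_L$ has size at least $(\tfrac14-o(1))(k-1)\,n^2\log n$;
3. if the family is ordered, some $CS_L$ has at least $(1-o(1))(k-1)\,n\log n$ strings.

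The terms $o(1)$ tend to 0 as $n$ grows and depend neither on $k$ nor on the algorithm.

**Proof**

For $n\ge4$ put $\ell=\lfloor\log n-\log\log n\rfloor$ and $h=n-2^\ell$. Then $\ell=(1-o(1))\log n$ and $h=(1-o(1))n$. Let

$$Y=\{a^jxa^i:\ 0\le j<h,\ \ x\in\Sigma\setminus\{a\},\ \ 0\le i<\ell\}.$$

This set has $(k-1)h\ell$ strings, of total length at least $(k-1)\ell h^2/2$.

Every $Z\subseteq Y$ has at most $n$ states. Indeed, apart from the $h$ residuals $(a^j)^{-1}Z$ with $j<h$, each residual of $Z$ is one of the $2^\ell$ subsets of $\{\lambda,a,\dots,a^{\ell-1}\}$.

Let $w\in Y$, and let $Z,Z'\subseteq Y$ differ only on $w$. Then $w$ occurs in $CS_Z$ or in $CS_{Z'}$. Otherwise the union of these two sets would be a sample of both languages, on which the algorithm would have to return both.

So each $w\in Y$ occurs in $CS_Z$ for at least half of the subsets $Z$. For a uniformly chosen $Z$, the expected cardinality of $CS_Z$ is at least $(k-1)h\ell/2$, and its expected size is at least $(k-1)\ell h^2/4$. This proves the first two statements.

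If the family is ordered, let $Z$ be the last subset of $Y$ for $\prec$. Suppose some $w\in Y$ were missing from $CS_Z$. Then $CS_Z$ would be a sample of the subset $Z'$ differing from $Z$ only on $w$, and we would have $Z\prec Z'$. Hence $CS_Z$ contains all of $Y$. •

It remains to see that the change of algorithm was needed. The next result shows that the bounds of [HOV96] cannot be lowered by a better choice of strings.

### Proposition 2

For every power of two $m$, there is a language with $n=6m$ states for which every characteristic set of *DFAinfer*$(\phi_\alpha)$ has at least $(k-1)m^2$ strings and size at least $(k-1)m^3$.

**Proof**

The automaton $M$ begins with a chain of $m$ states, along which every letter moves forward. The chain leads to the root of a complete binary tree, in which $a$ goes left and every other letter goes right. The $2m$ leaves are, from left to right, $t_1,\dots,t_m,t'_1,\dots,t'_m$. There are also states $p_1,\dots,p_m$ and a sink $\bot$. The remaining transitions are as follows:

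- every letter leads from $t_j$ to $p_j$;
- $b$ leads from $t'_j$ to $p_j$;
- $a$ leads from $p_j$ to $p_{j-1}$, for $j\ge2$;
- all other transitions lead to $\bot$.

Only $p_1$ is final, so $p_i$ accepts only $a^{i-1}$. Let $L$ be the language of $M$.

The automaton has $6m$ states, all reachable. Its only cycles are the loops on $\bot$, and no two states have both the same finality and the same successors. It is therefore minimal. Otherwise, take two distinct equivalent states minimizing the sum of the lengths of their longest loop-free paths to $\bot$. Their successors under each letter would be equivalent with a smaller sum, hence equal.

For $1\le i,j\le m$ and $x\ne b$, let

$$D(j,x,i)=\{uxa^{i-1}:\ u\text{ leads to }t'_j\text{ in }M\}.$$

All strings leading to a leaf have the same length, which exceeds $m$. These $(k-1)m^2$ sets are thus pairwise disjoint and contain only strings longer than $m$. It suffices to show that a characteristic set meets each of them.

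Suppose it misses $D=D(j,x,i)$. Add to it a negative string $uxa^m$, with $u$ leading to $t'_j$, and call the result $S$. Let $M'$ be $M$ with the transition $(t'_j,x)$ redirected to $p_i$. It recognizes $L\cup D$, and $S$ is a sample of both $L$ and $L\cup D$.

On $S$ the algorithm returns an automaton for $L$, so its function $\delta$ follows $L$ throughout. It never creates a state with the same residual as an older one, since that merge would have been accepted. We can therefore identify its states with states of $M$. As $uxa^m$ must be read, the transition $(t'_j,x)$ is eventually defined, and it leads to $\bot$.

The function $\phi_\alpha$ explores $M$ breadth first, so it completes $t_1,\dots,t_m$ before treating $t'_1$. Thus $p_i$ is created before $\bot$, and before the transition $(t'_j,x)$ is considered. Candidates are tried oldest first, so $p_i$ must have been refused for this transition. But adding $\delta(t'_j,x)=p_i$ gives a part of $M'$, which follows $L\cup D$ and is compatible with $S$. This is a contradiction. •

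Table 1 collects the worst-case bounds over the languages with at most $n$ states.

| | Number of strings | Size |
|---|---|---|
| *DFAinfer*$(\phi_\alpha)$ | $\Theta(kn^2)$ | $\Theta(kn^3)$ |
| *DFAsift*$(\phi)$ | $\le(1+o(1))(k-1)n\log n$ | $\le(2+o(1))(k-1)n^2\log n$ |
| Any algorithm | $\ge(\frac12-o(1))(k-1)n\log n$ | $\ge(\frac14-o(1))(k-1)n^2\log n$ |
| Best ordered family | $(1+o(1))(k-1)n\log n$ | $\Theta(kn^2\log n)$ |

**Table 1**

## 4) Conclusions

In the worst case, identifying *DFA* from given data takes $\Theta(kn\log n)$ strings and $\Theta(kn^2\log n)$ symbols. Both orders are attained at once, in polynomial time, under every polynomial data-independent choice of transitions. This saves a factor of order $n/\log n$ over the theorem of [HOV96] in both measures. For ordered families, the number of strings is determined asymptotically.

Without that restriction a factor 2 remains between the bounds on the number of strings, and the leading constant for the size is also open. The guarantees concern samples that contain a characteristic set. We have not studied the behaviour of *DFAsift* on random samples or under data-dependent orderings.
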